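# OPERATOR INCLUSIONS WITHOUT CONTRACTION. A GRONWALL CRITERION FOR THE FILIPPOV ESTIMATE AND EXACT PENALTY

Claude

*Autonomous unpublished manuscript*

UDC 517.9

We consider the inclusion $u(t)\in F(t,(Au)(t))$ in $L_p$, where $F(t,\cdot)$ is $M(t)$-Lipschitz with closed, possibly nonconvex values and the operator $MA$ is Lipschitz in $L_p$. The Filippov estimate and the exact penalty theorem hold for all such $F$ with a constant $\kappa$ if and only if an inequality of Gronwall type holds with the same constant. This is proved for $1<p\le\infty$, and for $p=1$ under an extra hypothesis that linear operators satisfy. For linear $A$ and $p<\infty$ the inequality yields necessary optimality conditions in normal form, with no compactness or small-norm assumption. If moreover $A:L_p\to C(D)$ is bounded and $M\in L_p$, these conditions hold in every problem exactly when $|u|\le M|Au|$ has only the zero solution.

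## INTRODUCTION

This paper concerns the minimization of a Lipschitz functional $J$ over the solutions of the operator inclusion
$$u(t)\in F(t,(Au)(t)),\qquad t\in D,\quad u\in L_p^n(D).\tag{I}$$
The map $F(t,\cdot)$ is Lipschitz with constant $M(t)$. Put
$$\psi(t,x,y)=d(y,F(t,x)),\qquad \psi_u(t)=\psi(t,(Au)(t),u(t)),\qquad J_r(u)=J(u)+r\|\psi_u\|_p .$$

Sadygov [14] treats this problem in three stages. He estimates the distance from a given function to a solution of (I). He deduces that a minimizer of $J$ also minimizes $J_r$ for large $r$ (his Theorems 2.8.1 and 3.5.1). Finally he obtains necessary conditions in normal form, that is, with cost multiplier 1 (his Theorems 2.8.2 and 3.5.2). These are his main results on operator inclusions. They require $A$ to take values in $C^n(D)$ and
$$\operatorname{Lip}(A)\,\|M\|_p<1.$$
At the last stage $A$ must also be linear and compact, and $p=1$. His introduction names as the obstacle that one does not know for which inclusions the first stage is valid.

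We answer this question in terms of $A$ and $M$. The criterion is that, for all $u,v\in L_p^n(D)$ and all nonnegative $\rho\in L_p(D)$,
$$|u-v|\le\rho+M|Au-Av|\ \text{ a.e.}\quad\Longrightarrow\quad\|u-v\|_p\le\kappa\|\rho\|_p.\tag{G}$$
When $A$ is integration, (G) is Gronwall's lemma.

Estimates of the distance to the solution set go back to Filippov [10]. The usual proofs use successive approximations and need a contraction or a convergent positive majorant (see [1], [6], [14]). Under (G) successive approximations may diverge, even for a second-order boundary value problem (Section 2.3).

The closest earlier idea is Lasota's [13]: for completely continuous maps, uniqueness for a homogeneous majorizing inclusion gives existence for an equation. On atomless spaces it can be combined with the selection theorem of [3], but it depends on compactness. For single-valued maps there are also surjection theorems based on convex families of linear operators [8], [11]. For linear $A$, condition (G) is an analogue of Doyle's structured singular value test [7].

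Our construction uses no compactness, differentiability or continuous selection of $F$. It removes the residual $\psi_u$ in many small implicit steps, whose errors combine by a pointwise maximum instead of a sum.

The paper has two chapters. In Chapter 1 the operator $MA$ is Lipschitz in $L_p$ and may be nonlinear. In 1.1 we derive the distance estimate from (G). In 1.2 we show that (G), the estimate and the exact penalty theorem are equivalent, with the same constant. For $p=1$ we use hypothesis (A2) below. It holds for linear operators and for those in the cited theorems of [14]. We do not know whether it can be dropped.

In Chapter 2 the operator is linear and $1\le p<\infty$. In 2.1 we obtain the necessary conditions under (G). In 2.2 we prove the converse for bounded $A:L_p^n\to C^m(D)$ with $M\in L_p$, and for compact $MA$. Section 2.3 contains examples with exact thresholds.

The passage from a distance estimate to a penalty is Clarke's [5] (see also [12]). We keep the form of the necessary conditions used in [14] and determine their range of validity. For the finer Euler–Lagrange conditions available for integro-differential inclusions, see [2].

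## Ch. 1. OPERATOR INCLUSIONS UNDER THE GRONWALL CONDITION

### 1.1. Dependence of solutions on a perturbation

Let $D$ be a complete $\sigma$-finite measure space, $1\le p\le\infty$, $1/p+1/q=1$ and $X=L_p^n(D)$. We write $\|\cdot\|$ for the $L_p$ norm. The norm in $\mathbb R^n$ is Euclidean, and the norm in $\mathbb R^m$ is arbitrary. Relations between measurable functions hold almost everywhere.

Let $A$ assign to each $u\in X$ a measurable function $Au:D\to\mathbb R^m$. Let $M:D\to(0,\infty)$ be measurable, and put $Bu=M\cdot Au$. Throughout the chapter we assume the following.

**(A1)** $B$ maps $X$ into $L_p^m(D)$ and is Lipschitz with some constant $L>0$.

**(A2)** If $p=1$, there are a bounded linear operator $B_0:X\to L_1^m(D)$ and a nonnegative $a\in L_1(D)$ such that
$$|Bu-Bv-B_0(u-v)|\le a\,\|u-v\|\qquad(u,v\in X).$$

For linear $A$, (A2) holds with $B_0=B$. If $A$ is Lipschitz from $L_1^n$ into $L_\infty^m$ and $M\in L_1$, it holds with $B_0=0$.

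Let $\mathcal F(M)$ be the class of maps $F(t,x)$ whose values are nonempty closed subsets of $\mathbb R^n$, which are measurable in $t$, and which satisfy
$$H(F(t,x),F(t,x'))\le M(t)|x-x'|,\qquad d(0,F(\cdot,0))\in L_p(D).$$
Here $H$ is the Hausdorff distance. For such $F$ we have $\psi_u\in L_p(D)$ and
$$|\psi_u-\psi_v|\le|u-v|+|Bu-Bv|.\tag{1}$$
The solution set of (I) is $S_F=\{u\in X:\psi_u=0\}$. For $\rho\ge0$ in $L_p(D)$ put
$$G(\rho)=\{(u-v)/\tau:\ u,v\in X,\ \tau>0,\ |u-v|\le\tau\rho+|Bu-Bv|\}.$$
Under (G), every element of the convex hull $\operatorname{co}G(\rho)$ has norm at most $\kappa\|\rho\|$.

**Lemma 1.** Let (G) hold and $u\in X$. Let $g:D\times\mathbb R^m\to\mathbb R^n$ be measurable in $t$ and 1-Lipschitz in $x$, with $g(\cdot,0)\in X$. Then $h\mapsto h-g(\cdot,B(u+h)-Bu)$ is a bijection of $X$.

**Proof.** We use the classical method of continuity. Put $Qh=g(\cdot,B(u+h)-Bu)$ and $T_s=I-sQ$ for $0\le s\le1$. The map $Q$ is $L$-Lipschitz, and
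$$|h-h'|\le|T_sh-T_sh'|+|B(u+h)-B(u+h')|.$$
By (G), $\|h-h'\|\le\kappa\|T_sh-T_sh'\|$. So every $T_s$ is injective.

Suppose $T_s$ is onto. The equation $T_{s'}h=y$ is then equivalent to $h=T_s^{-1}(y+(s'-s)Qh)$. The right side is a contraction in $h$ when $|s'-s|<1/(\kappa L)$, so $T_{s'}$ is onto. Starting from $T_0=I$, we reach $s=1$ in finitely many steps. The lemma is proved.

**Lemma 2.** Let (G) hold, $F\in\mathcal F(M)$, $u\in X$, and let $\sigma\in L_p(D)$ be nonnegative. Then there is $u'\in X$ with
$$|u'-u|\le\sigma+|Bu'-Bu|,\qquad \psi_{u'}\le\max\{\psi_u-\sigma,\ |Bu'-Bu|\}.$$

**Proof.** The measurable closed-valued map $t\mapsto F(t,(Au)(t))$ has a measurable selection $v$ with $|v-u|=\psi_u$. Put $e=(v-u)/\psi_u$ where $\psi_u>0$, and $e=0$ elsewhere. Apply Lemma 1 to
$$g(t,x)=e(t)\min\{\psi_u(t),\ \sigma(t)+|x|\}.$$
We obtain $u'\in X$ such that, with $\delta=|Bu'-Bu|$,
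$$u'-u=e\min\{\psi_u,\ \sigma+\delta\}.$$
This gives the first inequality. The point $u'(t)$ lies on the segment from $u(t)$ to $v(t)$, and $d(v(t),F(t,(Au')(t)))\le\delta(t)$. Hence
$$\psi_{u'}\le\psi_u-\min\{\psi_u,\sigma+\delta\}+\delta=\max\{\delta,\ \psi_u-\sigma\}.$$
The lemma is proved.

The next lemma is the only place where (A2) is used.

**Lemma 3.** Let $p=1$, let (G) hold, let $\rho\in L_1(D)$ be nonnegative, and let $\varepsilon>0$. There is a nonnegative $b\in L_1(D)$ such that
$$\|(|Bu-Bv|-\tau b)^+\|\le\varepsilon\tau$$
whenever $\tau>0$ and $|u-v|\le\tau\rho+|Bu-Bv|$.

**Proof.** Every bounded linear operator $R$ on $L_1(D)$ has a modulus, that is, a positive bounded operator $|R|$ with $|Ry|\le|R|\,|y|$ (see [4]). Apply this to the matrix entries of $B_0$. For each nonnegative $w\in L_1$ we obtain $w'\in L_1$ such that $|y|\le w$ implies $|B_0y|\le w'$.

Put $c=\kappa\|\rho\|$, fix an integer $K\ge1$, and define
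$$w_0=0,\qquad w_{j+1}=w_j+K(\rho+2ca+w_j'),\qquad b=ca+\sum_{j<K}w_j'.$$
Take $u,v,\tau$ as in the statement and put $h=(u-v)/\tau$. By (G) and (A2),
$$\|h\|\le c,\qquad |Bu-Bv|/\tau\le ca+|B_0h|,\qquad |h|\le\rho+ca+|B_0h|.\tag{2}$$

The $K$ sets $\{w_j<|h|\le w_{j+1}\}$, $0\le j<K$, are disjoint. On one of them the integral of $|h|$ is at most $c/K$. For this $j$ write $h=y+y_1+z$, where the three terms are the restrictions of $h$ to
$$\{|h|\le w_j\},\qquad\{w_j<|h|\le w_{j+1}\},\qquad E=\{|h|>w_{j+1}\}.$$
Then $|B_0y|\le w_j'$ and $\|y_1\|\le c/K$. By (A2), $|B_0z|\le|Bz-B(0)|+ca$. On $E$ we therefore have
$$|z|\le\rho+2ca+w_j'+|B_0y_1|+|Bz-B(0)|\le |h|/K+|B_0y_1|+|Bz-B(0)|.$$
The last bound for $|z|$ also holds off $E$, where $z=0$. By (G) for the pair $z,0$,
$$\|z\|\le\kappa(1+\|B_0\|)\,c/K.$$

By (2), $|Bu-Bv|/\tau\le b+|B_0(y_1+z)|$. The norm of the last term is at most $\|B_0\|(1+\kappa+\kappa\|B_0\|)c/K$. This is below $\varepsilon$ for large $K$, independently of $u,v,\tau$. The lemma is proved.

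**Theorem 1.** Let (A1), (A2) and (G) hold. Let $F\in\mathcal F(M)$, $\bar u\in X$ and $\psi_{\bar u}\le\rho\in L_p(D)$. Then for every $\varepsilon>0$ there are $u\in S_F$ and $h\in\operatorname{co}G(\rho)$ with $\|u-\bar u-h\|\le\varepsilon$. In particular, $S_F\ne\varnothing$ and
$$d(\bar u,S_F)\le\kappa\|\psi_{\bar u}\|.\tag{3}$$

**Proof.** We first show that for every $\gamma>0$ there is
$$\tilde u\in\bar u+\operatorname{co}G(\rho)\quad\text{with}\quad\|\psi_{\tilde u}\|\le\gamma.\tag{4}$$
Fix an integer $N\ge1$. Starting from $u_0=\bar u$, apply Lemma 2 $N$ times with $\sigma=\rho/N$. This gives $u_1,\dots,u_N$. Put $\delta_k=|Bu_k-Bu_{k-1}|$.

Each $N(u_k-u_{k-1})$ belongs to $G(\rho)$. Hence
$$u_N-\bar u\in\operatorname{co}G(\rho),\qquad\|\delta_k\|\le L\kappa\|\rho\|/N.$$
From $\psi_{u_k}\le\max\{\psi_{u_{k-1}}-\rho/N,\ \delta_k\}$ we get by induction
$$\psi_{u_k}\le(1-k/N)\rho+\max_{j\le k}\delta_j\qquad(1\le k\le N).$$
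Thus $\psi_{u_N}\le\max_k\delta_k$.

If $1<p<\infty$, then $(\max_k\delta_k)^p\le\sum_k\delta_k^p$, so
$$\|\psi_{u_N}\|\le N^{1/p-1}L\kappa\|\rho\|.$$
The same bound is immediate for $p=\infty$. If $p=1$, take $b$ from Lemma 3 with $\varepsilon=\gamma/2$. Then
$$\psi_{u_N}\le b/N+\sum_k(\delta_k-b/N)^+,\qquad\text{so}\qquad\|\psi_{u_N}\|\le\|b\|/N+\gamma/2.$$
In every case $\tilde u=u_N$ satisfies (4) for large $N$.

By (4), choose $v_1\in\bar u+\operatorname{co}G(\rho)$ with $\|\psi_{v_1}\|\le\varepsilon/(2\kappa)$. Given $v_j$, apply (4) with $v_j,\psi_{v_j}$ in place of $\bar u,\rho$. We obtain $v_{j+1}$ with
$$\|v_{j+1}-v_j\|\le\kappa\|\psi_{v_j}\|\le2^{-j}\varepsilon,\qquad\|\psi_{v_{j+1}}\|\le2^{-j-1}\varepsilon/\kappa.$$
The sequence converges to some $u$ with $\|u-v_1\|\le\varepsilon$, and $\psi_u=0$ by (1). Take $h=v_1-\bar u$. Choosing $\rho=\psi_{\bar u}$ and letting $\varepsilon\to0$ gives (3). The theorem is proved.

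**Corollary 1.** Let (A1), (A2) and (G) hold. If $F_1,F_2\in\mathcal F(M)$ and $H(F_1(t,x),F_2(t,x))\le\sigma(t)$ for all $x$, where $\sigma\in L_p(D)$, then $H(S_{F_1},S_{F_2})\le\kappa\|\sigma\|$.

Indeed, a solution of either inclusion has residual at most $\sigma$ in the other.

**Remark 1.** The proof evaluates $F(t,\cdot)$ only at points $(Av)(t)$ with $\|v-\bar u\|\le\kappa\|\rho\|+\varepsilon$. Suppose $A$ is continuous into $L_\infty^m(D)$ and $u_0$ is a solution. Then (3) holds for $\bar u$ near $u_0$ as soon as $F$ is defined and $M(t)$-Lipschitz in a tube $|x-(Au_0)(t)|\le\alpha$. This covers the local setting of [14, Section 2.8].

**Remark 2.** If all $h\in G(\rho)$ satisfy a pointwise bound $|h|\le\xi$, Theorem 1 gives a solution with $\|(|u-\bar u|-\xi)^+\|\le\varepsilon$. So pointwise Gronwall estimates also pass to the inclusion, but only up to an arbitrarily small error in norm.

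### 1.2. On the exact penalty and the necessity of the condition

Let $x:D\to\mathbb R^m$ and $z:D\to\mathbb R^n$ be measurable, with $|z|\le|x|$. Choose measurably linear forms $\lambda(t)$ on $\mathbb R^m$ with $|\lambda|\le1$ and $\lambda x=|x|$. Put $y=z/|x|$, with $y=0$ where $x=0$. Define
$$\Delta(t)\xi=y(t)\,(\lambda(t)\xi),\qquad \xi\in\mathbb R^m.$$
Then $\Delta x=z$ and $|\Delta|\le|y|\le1$. We write $\Delta=y\otimes\lambda$ and call it the matrix carrying $x$ to $z$.

**Theorem 1.** Let (A1) and (A2) hold and let $\kappa>0$. The following are equivalent.

1) Condition (G) holds with the constant $\kappa$.

2) For every $F\in\mathcal F(M)$ the set $S_F$ is nonempty, and $d(u,S_F)\le\kappa\|\psi_u\|$ for all $u\in X$.

3) For every $F\in\mathcal F(M)$ and every $\ell$-Lipschitz $J:X\to\mathbb R$, each minimizer of $J$ on $S_F$ minimizes $J_r$ on $X$ for all $r\ge\kappa\ell$.

4) Statement 3) holds when $F$ is single-valued and affine in $x$, and $J(u)=\int_D\langle\zeta,u\rangle\,dt$ with $\zeta\in L_q^n(D)$, $\ell=\|\zeta\|_q$.

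**Proof.** The implication 1) ⇒ 2) is Theorem 1.1.1, and 3) ⇒ 4) is clear.

Assume 2), and let $\bar u$ minimize $J$ on $S_F$. For $u\in X$ and $v\in S_F$ we have $J(\bar u)\le J(v)\le J(u)+\ell\|u-v\|$. Taking the infimum over $v$ gives 3).

Assume 4). For $0\le s\le1$ consider two statements about all pairs $u,v\in X$:

- $U(s)$: if $|u-v|\le s|Bu-Bv|$, then $u=v$;
- $V(s)$: $\|u-v\|\le\kappa\|(|u-v|-s|Bu-Bv|)^+\|$.

We claim that $U(s)$ implies $V(s)$. Fix $u,v$. Let $z$ be the vector $u-v$ shortened to the length $\min\{|u-v|,\,s|Bu-Bv|\}$. Let $\Delta$ carry $Bu-Bv$ to $z$, so that $|\Delta|\le s$. The map
$$F(t,x)=\{v(t)+\Delta(t)(M(t)x-(Bv)(t))\}$$
belongs to $\mathcal F(M)$, and $S_F=\{v\}$ by $U(s)$. Thus $v$ minimizes every functional on $S_F$. By 4),
$$\int_D\langle\zeta,v-u\rangle\,dt\le\kappa\|\zeta\|_q\|\psi_u\|\qquad\text{for all }\zeta\in L_q^n(D).$$
Since $\psi_u=|u-v-z|=(|u-v|-s|Bu-Bv|)^+$, this proves $V(s)$.

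Next, $V(s)$ implies $U(s')$ for $s\le s'<s+1/(\kappa L)$. Indeed, if $|u-v|\le s'|Bu-Bv|$, then $V(s)$ gives $\|u-v\|\le\kappa L(s'-s)\|u-v\|$.

Since $U(0)$ is true, finitely many steps give $V(1)$, which is (G). The theorem is proved.

**Corollary 1.** Let (A1), (A2) and (G) hold, and let $F\in\mathcal F(M)$. Let $\bar u$ be a local minimizer of $J$ on $S_F$, with $J$ $\ell$-Lipschitz near $\bar u$. Then $\bar u$ is a local minimizer of $J_r$ on $X$ for $r\ge\kappa\ell$.

The proof of 2) ⇒ 3) applies, because the solutions almost nearest to $u$ tend to $\bar u$ as $u\to\bar u$.

## Ch. 2. THE NONCONVEX PROBLEM WITH A LINEAR OPERATOR

In this chapter $1\le p<\infty$, the operator $A$ is linear, and $B=MA:X\to L_p^m(D)$ is bounded. Thus (A1) and (A2) hold.

### 2.1. On necessary conditions in normal form

Let $\Gamma$ be a second $\sigma$-finite measure space. Let $A_0$ be a linear map from $X$ to measurable functions $\Gamma\to\mathbb R^l$. Consider
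$$J(u)=\int_Df(t,(Au)(t),u(t))\,dt+\int_\Gamma\varphi(s,(A_0u)(s))\,ds.\tag{1}$$
The functions $f,\varphi$ are measurable in the first variable, and both integrands are summable for some $u$. We assume
$$|f(t,x,y)-f(t,x',y')|\le k(t)|x-x'|+k_1(t)|y-y'|,\qquad|\varphi(s,z)-\varphi(s,z')|\le k_2(s)|z-z'|,$$
where $k,k_1,k_2$ are nonnegative and measurable, and
$$\int_D(k|Ah|+k_1|h|)\,dt+\int_\Gamma k_2|A_0h|\,ds\le\text{const}\cdot\|h\|\qquad(h\in X).$$
We call such functionals admissible. They are Lipschitz on $X$.

Taking $\Gamma=\partial D$ and $A_0u=Au|_{\partial D}$ gives the functional of [14, Section 3.5]. A one-point $\Gamma$ gives the endpoint term of [14, Section 2.8].

Below, $\partial$ and the superscript $\circ$ denote Clarke's subdifferential and directional derivative. They are taken at $((A\bar u)(t),\bar u(t))$ for $f$ and $\psi$, and at $(A_0\bar u)(s)$ for $\varphi$.

We say that $\bar u\in S_F$ satisfies the *normal multiplier rule* if there are a nonnegative $w\in L_q(D)$ and measurable functions $u^*,v^*,y^*$ such that

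1) $(u^*(t),-v^*(t))\in\partial f(t,\cdot)+w(t)\,\partial\psi(t,\cdot)$;

2) $y^*(s)\in\partial\varphi(s,\cdot)$;

3) $\displaystyle\int_D(\langle u^*,Ah\rangle-\langle v^*,h\rangle)\,dt+\int_\Gamma\langle y^*,A_0h\rangle\,ds=0$ for all $h\in X$.

**Lemma 1.** Let $F\in\mathcal F(M)$, let $J$ be admissible, and let $\bar u\in S_F$ be a local minimizer of $J_r$ on $X$, where $r\ge0$. Then the normal multiplier rule holds with $\|w\|_q\le r$. If $p=1$, one can take $w\equiv r$ and replace the right side of 1) by its subset $\partial(f+r\psi)(t,\cdot)$.

**Proof.** Fix $h\in X$. The difference quotients of $f$, $\varphi$ and $\psi$ along $\bar u+\tau h$ are dominated by $k|Ah|+k_1|h|$, $k_2|A_0h|$ and $|h|+|Bh|$ respectively. So Fatou's lemma applies to their upper limits as $\tau\downarrow0$.

If $p=1$, put $w\equiv r$ and $P=(f+r\psi)^\circ$. We obtain
$$\int_DP(t;Ah,h)\,dt+\int_\Gamma\varphi^\circ(s;A_0h)\,ds\ge0\qquad(h\in X).\tag{2}$$

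If $p>1$, we use $\psi_{\bar u}=0$ and $\psi^\circ\ge0$ to obtain
$$\int_Df^\circ(t;Ah,h)\,dt+\int_\Gamma\varphi^\circ(s;A_0h)\,ds+r\|\psi^\circ(\cdot\,;Ah,h)\|\ge0.$$
The last term is the maximum of $\int_Dw\psi^\circ\,dt$ over the weakly compact convex set $W=\{w\ge0:\|w\|_q\le r\}$. By the minimax theorem [9], $\inf_h\max_w=\max_w\inf_h$ for a function that is convex in $h$, and affine and continuous in $w$ on a compact convex set. Hence there is a single $w\in W$ for which (2) holds with $P=f^\circ+w\psi^\circ$.

In both cases let $Z$ be the weighted $L_1$ space of triples $(x,y,z)$ with seminorm
$$\int_D\big((k+wM)|x|+(k_1+w)|y|\big)\,dt+\int_\Gamma k_2|z|\,ds.$$
The sublinear functional $\int_DP(t;x,y)\,dt+\int_\Gamma\varphi^\circ(s;z)\,ds$ is bounded by this seminorm. The triples $(Ah,h,A_0h)$ form a subspace of $Z$, by Hölder's inequality, and the functional is nonnegative there by (2). By the Hahn–Banach theorem it has a linear minorant that vanishes on this subspace.

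The minorant is given by integration against a measurable triple $(u^*,-v^*,y^*)$, which yields 3). Test the minorant inequality on rational constant vectors multiplied by indicators of sets on which the weights are summable. We get, almost everywhere and for all $x,y,z$,
$$\langle u^*(t),x\rangle-\langle v^*(t),y\rangle\le P(t;x,y),\qquad\langle y^*(s),z\rangle\le\varphi^\circ(s;z).$$
The right sides are the support functions of the sets named in the statement. The lemma is proved.

**Theorem 1.** Let $1\le p<\infty$, let $A$ be linear with $MA$ bounded in $L_p$, and let (G) hold. Let $F\in\mathcal F(M)$, and let $J$ be admissible with Lipschitz constant $\ell$. Then every local minimizer of $J$ on $S_F$ satisfies the normal multiplier rule with $\|w\|_q\le\kappa\ell$. If $p=1$, then for each $r\ge\kappa\ell$ there are $u^*,v^*,y^*$ satisfying 2), 3) and
$$(u^*(t),-v^*(t))\in\partial(f+r\psi)(t,\cdot).$$

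**Proof.** Combine Corollary 1.2.1 with Lemma 1. The theorem is proved.

By Remark 1.1.1, if $A$ and $A_0$ are bounded into $L_\infty$, the Lipschitz conditions are needed only in tubes around $A\bar u$ and $A_0\bar u$.

### 2.2. On the operators for which the necessary conditions are valid

We now allow the penalty parameter and the multipliers to depend on the problem in any way.

**Theorem 1.** Let $1\le p<\infty$, and let $A$ be linear with $B=MA$ bounded in $L_p$. Consider the following statements.

(a) Condition (G) holds with some $\kappa$.

(b) For every $F\in\mathcal F(M)$ and admissible $J$, each minimizer of $J$ on $S_F$ is a local minimizer of $J_r$ on $X$ for some $r\ge0$.

(c) For every $F\in\mathcal F(M)$ and admissible $J$, each minimizer of $J$ on $S_F$ satisfies the normal multiplier rule.

(d) Inclusion (I) has a solution for every $F\in\mathcal F(M)$.

(e) The only $u\in X$ with $|u|\le M|Au|$ is $u=0$.

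Then (a) and (b) are equivalent, and they imply (c), (d) and (e). All five are equivalent in each of the following cases:

(i) $D$ is a compact subset of a Euclidean space, $A:X\to C^m(D)$ is bounded, and $M\in L_p(D)$;

(ii) $B$ is compact.

The equivalences remain true if only compact-valued $F$ and linear $J$ are allowed.

**Proof.** By Theorems 1.2.1 and 2.1.1, (a) implies (b), (c) and (d). It implies (e) on taking $\rho=0$ and $v=0$. By Lemma 2.1.1, (b) implies (c).

Suppose that (a) fails. If $sB$ satisfies (G) with constant $\kappa$, then $s'B$ satisfies it with constant $2\kappa$ for $0\le s'\le s+1/(2\kappa L)$. So the numbers $s\ge0$ for which $sB$ satisfies (G) form an interval $[0,s_0)$ with $0<s_0\le1$. Each of (b)–(e) for $M$ implies the same statement for $s_0M$. We may therefore replace $M$ by $s_0M$ and assume $s_0=1$.

**Case 1: (e) holds.** We show that (b) fails, and that this case is impossible under (i) or (ii).

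Take $F(t,x)=\{y:|y|\le M(t)|x|\}$. Then $S_F=\{0\}$ and $\psi_u=(|u|-|Bu|)^+$. As (G) fails, there are $u_j$ with $\|u_j\|\to\infty$ and $\|\psi_{u_j}\|\le1$. By the uniform boundedness principle there is a continuous linear $J$ with $\inf_jJ(u_j)=-\infty$. For every $r$, the positively homogeneous functional $J_r$ then takes a negative value. So $0$ is not a local minimizer of $J_r$, and (b) fails.

Put $h_j=u_j/\|u_j\|$. Then $|h_j|\le\rho_j+|Bh_j|$ with $\|\rho_j\|\to0$. Under (i), $|Bh_j|\le\|A\|M$. Under (ii), we may assume that $Bh_j$ converges in norm. Either way a subsequence of $h_j$ converges weakly to some $h$; for $p=1$ this follows from the Dunford–Pettis criterion.

Along this subsequence $Bh_j\to Bh$ in norm. Under (i) this holds by dominated convergence, since $Ah_j\to Ah$ pointwise. In the limit, $|h|\le|Bh|$ and $\|Bh\|\ge1$. This contradicts (e).

**Case 2: $|u_0|\le|Bu_0|$ for some $u_0\ne0$.** We show that (d) and (c) fail, and hence (b) fails.

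First, for any measurable matrix function $\Delta$ with $|\Delta|\le1$,
$$\text{if }T=I-\Delta B\text{ is onto, then it is injective.}\tag{1}$$
Indeed, if $T$ is onto, then $\|T^*\eta\|_q\ge c\|\eta\|_q$ for some $c>0$. The operators $T_s=I-s\Delta B$, $0<s<1$, are invertible by Lemma 1.1.1 applied to $sB$. For $s$ near 1 their adjoints are bounded below by $c/2$, so $\|T_s^{-1}\|\le2/c$. Letting $s\to1$ gives $\|Tu\|\ge c\|u\|/2$.

Let $\Delta_0=y_0\otimes\lambda_0$ carry $Bu_0$ to $u_0$. By (1), some $z\in X$ lies outside the range of $I-\Delta_0B$. For $F(t,x)=\{z(t)+\Delta_0(t)M(t)x\}$ there is no solution, so (d) fails.

Now assume (c). Consider a map $F(t,x)=\{g(t,M(t)x)\}$, where $g$ is measurable in $t$, smooth and 1-Lipschitz in $x$, with $g(t,0)=0$ and $g_x(t,0)=\Delta(t)$. At $\bar u=0$,
$$\partial\psi(t,\cdot)=\{(-M(t)\Delta(t)^*e,\ e):|e|\le1\}.$$
If $\zeta\in L_q^n$ annihilates $S_F$, then $0$ minimizes $\int_D\langle\zeta,u\rangle\,dt$ on $S_F$. The multiplier rule gives $\zeta+(I-\Delta B)^*\eta=0$, where $\eta=-v^*-\zeta$ and $|\eta|\le w$. Consequently,
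$$S_F^\perp\subset\operatorname{ran}(I-\Delta B)^*\subset\big(\ker(I-\Delta B)\big)^\perp.\tag{2}$$
We apply (2) to three functions $g$.

First take $g=y_0\arctan(\lambda_0x)$. Since $u_0\in\ker(I-\Delta_0B)$, (2) shows that there is a solution $u_1\ne0$. It satisfies $|u_1|<|Bu_1|$ wherever $u_1\ne0$. Let $\Delta_1=y_1\otimes\lambda_1$ carry $Bu_1$ to $u_1$, and put $T=I-\Delta_1B$. Then $Tu_1=0$ and $|y_1|<1$, and $y_1$ vanishes wherever $u_1$ does.

Next take $g=\Delta_1x$. Here $S_F=\ker T$, so (2) gives $\operatorname{ran}T^*=(\ker T)^\perp$. By the closed range theorem, $T$ has closed range. By (1), this range is not all of $X$. Hence there is a nonzero $\eta\in L_q^n$ with $T^*\eta=0$, that is,
$$\int_D\langle\eta,h\rangle\,dt=\int_D\langle\eta,y_1\rangle\,\lambda_1Bh\,dt\qquad(h\in X).$$
In particular $\langle\eta,y_1\rangle\not\equiv0$. So $u_1$ does not vanish almost everywhere on $E=\{\eta\ne0\}$.

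Finally put $e=\eta/|\eta|$ on $E$ and $e=0$ elsewhere, and take
$$g(t,x)=y_1\,\lambda_1x+(1-|y_1|)\,e\,\Big(\sqrt{1+(\lambda_1x)^2}-1\Big).$$
This function is 1-Lipschitz in $x$, and $g_x(t,0)=\Delta_1$. For any solution $u$,
$$0=\int_D\langle\eta,Tu\rangle\,dt=\int_E|\eta|(1-|y_1|)\Big(\sqrt{1+(\lambda_1Bu)^2}-1\Big)dt.$$
Thus $\lambda_1Bu=0$ on $E$, and so $u=0$ on $E$. Every $\zeta\in L_q^n$ supported in $E$ therefore annihilates $S_F$. By (2) it annihilates $u_1$. This forces $u_1=0$ on $E$, a contradiction. So (c) fails.

All the counterexamples use compact-valued $F$ and linear $J$. The theorem is proved.

Case (i) contains the setting of [14, Theorems 3.5.1 and 3.5.2]. The conclusions of those theorems therefore hold for all $F$ and $J$ if and only if (e) holds.

### 2.3. Examples

**Example 1.** If $L<1$, then (G) holds with $\kappa=1/(1-L)$. This includes the hypothesis $\operatorname{Lip}(A)\|M\|_p<1$ of [14].

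More generally, suppose $|Bu-Bv|\le R|u-v|$, where $R$ is a positive linear operator on $L_p(D)$ with spectral radius below 1. Then (G) holds with $\kappa=\|(I-R)^{-1}\|$.

For the Volterra operators of [14], $|Au-Av|(t)\le c\int_{t_0}^t|u-v|\,ds$ and $M\in L_1$. Gronwall's lemma gives (G) for $p=1$ with $\kappa=e^{c\|M\|_1}$.

In the remaining examples $1\le p<\infty$.

**Example 2.** Let $m=n\ge2$ with Euclidean norms, let $M\in L_p[0,T]$, and consider
$$\dot x\in F(t,x),\qquad x(0)+x(T)=0.$$
Here $u=\dot x$ and $(Au)(t)=\frac12\big(\int_0^tu-\int_t^Tu\big)$. Statements (a)–(e) of Theorem 2.2.1 hold if and only if
$$\int_0^TM\,dt<\pi.$$
Indeed, a nonzero $x$ with $|\dot x|\le M|x|$ never vanishes. The curve $x/|x|$ has speed at most $M$ and joins opposite points of the sphere, so $\int M\ge\pi$. Conversely, if $\int M\ge\pi$, a rotation with angular speed $\pi M/\int M$ violates (e).

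For $p=1$ the norm condition of [14] reads $\int M<2$. Its multiplier theorem does not apply here, because $A:L_1^n\to C^n$ is not compact.

**Example 3.** Let $n=1$ and $\alpha,\beta>0$, and consider
$$\ddot x\in F(t,x,\dot x),\qquad x(0)=x(T)=0.$$
Put $u=\ddot x$, $Au=(x,\dot x)$ and $M\equiv1$, and give $\mathbb R^2$ the norm $\alpha|x_1|+\beta|x_2|$. Statements (a)–(e) hold if and only if
$$T<T_*(\alpha,\beta)=2\int_0^\infty\frac{dz}{z^2+\beta z+\alpha}.$$
This is the classical threshold for equations, which goes back to de la Vallée Poussin [15]. We recall the argument.

Let $x\not\equiv0$ satisfy the boundary conditions and $|\ddot x|\le\alpha|x|+\beta|\dot x|$. Its zeros are simple, by Gronwall's lemma. Between two consecutive zeros, $z=\dot x/x$ runs from $+\infty$ to $-\infty$, with $|\dot z|\le z^2+\beta|z|+\alpha$. Hence $T\ge T_*$.

Conversely, the solution of $\ddot x=-s(\alpha x+\beta|\dot x|)$ with $x(0)=0$, $\dot x(0)=1$ next vanishes at $T_*(s\alpha,s\beta)$. If $T\ge T_*(\alpha,\beta)$, this equals $T$ for some $s\in(0,1]$, and (e) fails.

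Now fix $\beta T>2\pi$. Since $T_*\to\infty$ as $\alpha\to0$, our theorems apply for small $\alpha$. Yet for $F=\{\beta\dot x\}$ the iteration map $u\mapsto\beta\dot x$ acts on the span of $\cos(2\pi t/T)$ and $\sin(2\pi t/T)$ as a rotation multiplied by $\beta T/(2\pi)>1$. Successive approximations diverge, and this map is not a contraction in any norm.

**Example 4.** Let $D=[0,1]$, $m=n=1$, $M\equiv1$ and $(Au)(t)=tu(t)$. Then (e) holds, but the equation $u=Au+1$ has no solution in $L_p$. So for general bounded operators (G) cannot be replaced by (e).

## CONTENTS

- Introduction
- Ch. 1. Operator inclusions under the Gronwall condition
  - 1.1. Dependence of solutions on a perturbation
  - 1.2. On the exact penalty and the necessity of the condition
- Ch. 2. The nonconvex problem with a linear operator
  - 2.1. On necessary conditions in normal form
  - 2.2. On the operators for which the necessary conditions are valid
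  - 2.3. Examples
- References
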